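# Minimizing Total Flow Time under a Hard Starvation Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** On one preemptive machine, Shortest Remaining Processing Time (SRPT) minimizes total flow time but may starve jobs. We ask what it costs to rule out starvation online. The scheduler is given a feasible bound $D$ and learns the size of each job at its release. It must finish every job within $\beta D$ of its release. Its total flow time is compared with that of the best offline schedule that finishes every job within $D$.

When the number of jobs $n$ is known, the optimal competitive ratio is a staircase in $\beta$. For every fixed $\beta>1$, it equals $n^{1/(\lfloor\beta\rfloor+1)}$ up to a constant factor if $\beta$ is not an integer, and up to a factor $O(\log n)$ otherwise. For $\beta=1$, it lies between $\Omega(\sqrt n)$ and $O(\sqrt{n\log 2P})$, given a bound $P$ on the ratio of job sizes. Without information about $n$, no fixed $\beta$ permits a ratio of $O(n^{1-\delta})$ for any $\delta>0$. However, both objectives can then be approximated within $O(\log n/\log\log n)$ at once, and this is optimal. Our algorithms are deterministic, and our lower bounds allow randomization.

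## 1 Introduction

The flow time of a job is the time from its release to its completion. SRPT minimizes total flow time [12], whereas First-Come-First-Served (FCFS) minimizes maximum flow time [3]. Kuo [8] combined them into an algorithm $BAL(\theta)$, which follows SRPT and gives priority to a job once its age reaches $\theta$ times its remaining processing time. Given a good estimate of $n$, this algorithm is $O(n^{1/3})$-competitive for the $\ell_2$ norm of flow time.

The $\ell_2$ norm serves there as a proxy for balancing the two objectives. We study the balance itself. Call a schedule **$D$-bounded** if every flow time is at most $D$.

*How close can an online algorithm come to the best $D$-bounded schedule, in both objectives at once?*

The first example shows why the benchmark must also respect the bound. In both examples, $\lambda$ is a fixed positive integer and $M$ is large.

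**Example 1.** A job of size $M$ is released at time 0, and a unit job is released at each of the times $0,\dots,\lambda M-1$. FCFS is $(M+1)$-bounded, and SRPT has total flow time $O(M)$. Any $\lambda M$-bounded schedule has at least $M$ unit jobs left at time $\lambda M$, so its total flow time is $\Omega(M^2)$. Thus even an offline scheduler loses a factor $\Omega(n)$ against unconstrained SRPT.

The second example shows that promoting old jobs is not enough.

**Example 2.** A job $J$ of size $2M$ is released at time 0. Jobs of size $M$ are released at times $0,M,\dots,(\lambda-1)M$. From time $\lambda M$ on, $M$ unit jobs arrive, one per time unit. SRPT with a timeout of $\lambda M$ starts $J$ just as the unit jobs appear, and so does $BAL(\lambda/2)$. Their total flow time is $\Omega(M^2)$. Running the unit jobs on arrival and the other jobs in FCFS order is $4M$-bounded and costs $O(M)$. The loss is again $\Omega(n)$.

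In Example 2, $J$ should have been executed while doing so would delay only a few jobs. Our algorithm creates such opportunities. It *reserves* some of the longest recent jobs, refuses to execute them, and runs SRPT on the rest. The longer the oldest job has waited, the more jobs are reserved.

### 1.1 Our Results

An instance is **$D$-feasible** if it has a $D$-bounded schedule. Let $\mathcal{OPT}_D$ be such a schedule of minimum total flow time.

An online algorithm, which is always given $D$, is **$(\beta,\rho)$-competitive** if on every $D$-feasible instance its schedule is $\beta D$-bounded and has total flow time at most $\rho$ times that of $\mathcal{OPT}_D$. For a randomized algorithm, we require the first condition only with probability $1/2$ and the second in expectation, against an oblivious adversary. No algorithm receives extra speed.

**Theorem 1.** *Fix $\beta\ge1$, let $k=\lfloor\beta\rfloor$, and suppose that $n$ is known. Every randomized $(\beta,\rho)$-competitive algorithm has $\rho=\Omega(n^{1/(k+1)})$. There is a deterministic $(\beta,\rho)$-competitive algorithm with*

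1. *$\rho=O(n^{1/(k+1)})$, if $\beta$ is not an integer;*
2. *$\rho=O(n^{1/(k+1)}\log n)$, if $\beta\ge 2$ is an integer;*
3. *$\rho=O(\sqrt{n\log 2P})$, if $\beta=1$ and a bound $P$ on the ratio of the largest to the smallest job size is known.*

*The hidden constants depend only on $\beta$.*

For instance, the optimal ratio is $\Theta(n^{1/2})$ at both $\beta=1.01$ and $\beta=1.99$, and it falls to $\Theta(n^{1/3})$ at $\beta=2.01$. In case 1, a constant-factor estimate of $n$ suffices. The next theorem describes what happens without any estimate.

**Theorem 2.** *For algorithms that receive no information about $n$, the following hold.*

1. *For fixed $\beta\ge1$ and $\delta>0$, no randomized algorithm is $(\beta,O(n^{1-\delta}))$-competitive.*
2. *There is a deterministic $(2\lceil\log_2 n\rceil,14)$-competitive algorithm, for $n\ge2$.*
3. *There is a deterministic $(\gamma,\gamma)$-competitive algorithm with $\gamma=O(\log n/\log\log n)$. This order is optimal, even for randomized algorithms that know $n$.*

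The upper bounds in Theorem 1(1) and Theorem 2 hold at every instant: the number of unfinished jobs is always within the stated ratio of that number in every $D$-bounded schedule.

### 1.2 Related Work

The closest works are those of Kuo [8] and of Bansal and Pruhs [2]. The latter introduced the online study of $\ell_p$ norms of flow time and proved polynomial lower bounds for $1<p<\infty$. Their hard instance is a long job followed by streams of shorter jobs, and our lower bound iterates this pattern. To the best of our knowledge, online algorithms have not previously been compared with $\mathcal{OPT}_D$.

Offline, minimizing total flow time under arbitrary deadlines is NP-hard [5, 14]. Bicriteria existence theorems are known for makespan and total weighted completion time [1, 13]. Pa, Rajaraman and Stalfa [11] obtain simultaneous guarantees for average and maximum response time in flow scheduling, using resource augmentation. Chekuri and Moseley [4] minimize the factor by which deadlines are stretched, as a single objective. Geng et al. [6] study the value of knowing $n$ for non-preemptive flow time. In stochastic queues, Nudge [7] and Boost [15] allow limited overtaking to improve the response time tail.

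We borrow several tools. Our test for starvation is the zero-slack test of real-time scheduling, as in slack stealing [9]. Our counting argument adapts the exchange argument behind the optimality of SRPT [12] and Kuo's majorization lemma [8]. Section 6 compares remaining work by size class, as in Leonardi and Raz [10].

## 2 Definitions and the Algorithm

We use the model of [8]. There are $n\ge2$ jobs, indexed in order of release. Job $j$ has an integer release time $r_j\ge0$ and an integer size $p_j\ge1$, revealed at time $r_j$. The bound $D$ is a positive integer. In each **slot** $[t]$, from time $t$ to time $t+1$, the machine executes one job or idles. For a set $Y$ of jobs, let $p(Y)=\sum_{j\in Y}p_j$.

A job is **active** at time $t$ if it is released by $t$ and not completed by $t$. Under a schedule $\mathcal S$, let $q_{t,\mathcal S}(j)$ be the remaining work of a released job $j$ at time $t$, and let $N_t(\mathcal S)$ be the number of active jobs. The total flow time is
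$$F(\mathcal S)=\sum_{t\ge0}N_t(\mathcal S).$$

A schedule is **work-conserving** if it never idles while a job is active. All such schedules have the same total remaining work at time $t$, denoted by $q(t)$. Any schedule can be made work-conserving without delaying a job: run Earliest Deadline First with its completion times as deadlines. We therefore assume that all benchmark schedules are work-conserving. All instances below are $D$-feasible.

### 2.1 The Algorithm

The algorithm $RES$ has three parameters:

- a number $\varepsilon\in(0,1]$;
- a cutoff $k\in\{1,2,\dots\}\cup\{\infty\}$;
- positive integers $m_1,m_2,\dots$ with $m_{i+1}\ge2m_i$. We put $m_i=0$ for $i\le0$.

We write $\mathcal{RES}$ for its schedule and $q_t(j)$ for $q_{t,\mathcal{RES}}(j)$. Let
$$g=\lfloor\varepsilon D\rfloor+1,\qquad L=D+g-1\le(1+\varepsilon)D.$$
A **batch** is a non-negative multiple of $g$, and job $j$ belongs to batch $b_j=g\lfloor r_j/g\rfloor$. Every $D$-bounded schedule completes $j$ by time $b_j+L$.

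Let $a(t)$ be the earliest batch containing a job that is active at time $t$ under $\mathcal{RES}$. If no job is active, let $a(t)=g\lfloor t/g\rfloor$. The function $a$ is non-decreasing.

**Definition 1.** The **quota** of batch $b$ at time $t$ is
$$\mu_t(b)=m_{\lceil (b-a(t))/L\rceil}.$$
Among the jobs of batch $b$ released by time $t$, the $\mu_t(b)$ longest are **reserved** at time $t$, or all of them if there are fewer. Jobs are compared by original size, with ties broken by index.

**Definition 2.** For a batch $b\le t$, let $R_t(b)$ be the remaining work under $\mathcal{RES}$ of the active jobs in batches at most $b$. Batch $b$ is **starving** at time $t$ if
$$R_t(b)>0\quad\text{and}\quad R_t(b)\ge b+kL-t.$$
An active job $j$ is **blocked** if some batch $b<b_j$ is starving. When $k=\infty$, no batch starves.

> **Algorithm $RES$.** In slot $[t]$, consider the active jobs that are neither reserved nor blocked. Execute one with the least remaining work.

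**Lemma 1.**

1. *A job $j$ reserved at time $t$ is reserved at all times from $r_j$ to $t$. In particular, it is not executed before time $t+1$.*
2. *$\mathcal{RES}$ is work-conserving and completes every job $j$ by time $b_j+kL$.*
3. *If batch $b$ is starving at time $u$, then $u<b+kL$. Moreover, at every time $t$ with $u\le t<b+kL$, it is starving and $R_t(b)=b+kL-t$.*

*Proof.* Quotas never increase, and a job's position in its batch never improves. This gives the first claim. The active jobs of batch $a(t)$ are neither reserved nor blocked, so $\mathcal{RES}$ is work-conserving.

Now let $k<\infty$. For $b\le t\le b+kL$, define the slack $s_t=b+kL-t-R_t(b)$. It is non-increasing, because $R_t(b)$ falls by at most one per slot. We show that $s_t\ge0$.

For $t\le b+g-1$, a $D$-bounded schedule finishes all work present at time $t$ by time $b+L$. Hence $R_t(b)=q(t)\le b+L-t$ and $s_t\ge0$. After time $b+g-1$, no job joins a batch at most $b$, so the slack falls by at most one per slot. If it is zero and $t<b+kL$, then $b$ is starving. The algorithm then executes a job of a batch at most $b$, and the slack stays zero.

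It follows that $R_{b+kL}(b)=0$, and that $b$ is starving exactly when $s_t=0$ and $t<b+kL$. This proves the remaining claims. ∎

## 3 Choosing the Parameters: Proofs of Theorems 1 and 2

We derive the main results from three theorems, which are proved in Sections 4, 5 and 6. The first says that whenever some $D$-bounded schedule has a short queue, the queue of $RES$ is both short and recent.

**Theorem 3.** *Let $\mathcal S$ be $D$-bounded, and suppose that $N_t(\mathcal S)\le m_i$ for an integer $i$ with $1\le i\le k$. Then*
$$a(t)>t-iL\qquad\text{and}\qquad N_t(\mathcal{RES})\le 7m_i/\varepsilon.$$

**Theorem 4.** *Let $\beta\ge1$, and let $K,h$ be positive integers with $\beta(h+2)\le Kh$. Let $z_0=1,z_1,\dots,z_K$ be integers with $z_i\ge2z_{i-1}$. There are a bound $D$ and $D$-feasible instances $I_1,\dots,I_K$, where $I_i$ has at most $2hz_i$ jobs, with the following property.*

*Suppose a randomized online algorithm receives the same advance information on all these instances and is $\beta D$-bounded on $I_K$ with probability at least $1/2$. Then, on some $I_i$, its expected total flow time is at least*
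$$\frac{1}{32K^2(h+2)}\cdot\frac{z_i}{z_{i-1}}\cdot F(\mathcal{OPT}_D).$$
*For any $n\ge2hz_K$, the instances can instead be chosen to have exactly $n$ jobs each.*

**Theorem 5.** *Let $k\ge1$ and $\alpha\ge2$ be integers. Put $\Lambda=3\log_2n+2$ if $k\ge2$, and $\Lambda=\min\{n,\log_2P+2\}$ if $k=1$. Given $n$, a deterministic algorithm is $(k,\ \max\{11\Lambda\alpha,n/\alpha^k\}+6)$-competitive.*

*Proof of Theorem 1.* For the lower bound, let $n$ be large and apply Theorem 4 with
$$K=k+1,\qquad h=\left\lceil\frac{2\beta}{K-\beta}\right\rceil,\qquad z=\left\lfloor\Big(\frac{n}{2h}\Big)^{1/K}\right\rfloor,\qquad z_i=z^i.$$
This gives $\rho=\Omega(z)=\Omega(n^{1/(k+1)})$.

For case 1, run $RES$ with $\varepsilon=\beta/k-1$ and $m_i=\alpha^i$, where $\alpha\ge2$ is an integer. By Lemma 1, every flow time is at most $kL\le\beta D$. Fix a $D$-bounded schedule $\mathcal S$ and a time $t$, and write $N=N_t(\mathcal S)$.

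- If $N=0$, work conservation gives $N_t(\mathcal{RES})=0$.
- If $1\le N\le\alpha^k$, the least $i\ge1$ with $\alpha^i\ge N$ satisfies $\alpha^i\le\alpha N$, and Theorem 3 applies.
- If $N>\alpha^k$, then $N_t(\mathcal{RES})\le n\le(n/\alpha^k)N$.

Therefore
$$N_t(\mathcal{RES})\le\max\{7\alpha/\varepsilon,\ n/\alpha^k\}\cdot N_t(\mathcal S).\tag{1}$$
Given an estimate $\tilde n\ge1$, take $\alpha=\lceil\tilde n^{1/(k+1)}\rceil+1$ and sum over $t$. The ratio is $O(\tilde n^{1/(k+1)}+n/\tilde n^{k/(k+1)})$, which is $O(n^{1/(k+1)})$ when $\tilde n=\Theta(n)$.

Cases 2 and 3 follow from Theorem 5 with $\alpha=\lceil n^{1/(k+1)}\rceil$ and $\alpha=\lceil\sqrt{n/\Lambda}\rceil+1$, respectively. ∎

*Proof of Theorem 2.* For part 1, choose $K$ and $h$ as above. Fix an integer $y>\max\{1,1/\delta\}$, and put $z_i=z^{y^{i-1}}$ for $i\ge1$. By Theorem 4, the ratio is $\Omega(z_i^{1-1/y})$ on an instance with $O(z_i)$ jobs. Letting $z\to\infty$ proves the claim.

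For the upper bounds, run $RES$ with $k=\infty$ and $\varepsilon=1$. Let $\kappa$ be the least index with $m_\kappa\ge n$. By Theorem 3, every job active at time $t$ has $r_j\ge a(t)>t-\kappa L$. Thus every flow time is at most $\kappa L\le2\kappa D$.

With $m_i=2^i$, we have $\kappa=\lceil\log_2n\rceil$, and the argument for (1) gives ratio 14. With $m_i=i!$, we have $\kappa=O(\log n/\log\log n)$. For $1\le N\le n$, the least $i\ge1$ with $i!\ge N$ satisfies $i!\le\kappa N$. Hence this choice is $(2\kappa,7\kappa)$-competitive.

Finally, suppose an algorithm that knows $n$ is $(\gamma,\gamma)$-competitive with $1\le\gamma\le\log n/(10\log\log n)$. Apply Theorem 4 with $h=2$, $K=\lceil2\gamma\rceil$ and $z_i=z^i$, where $z=\lfloor(n/4)^{1/K}\rfloor$. For large $n$, we have $K\le\log n/(4\log\log n)$, so $z=\Omega(\log^4n)$. Then $\gamma\ge z/(128K^2)=\Omega(\log^2n)$, a contradiction. ∎

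## 4 Proof of Theorem 3

Fix $\mathcal S$, $t$ and $i$. Let $X$ be the set of jobs active at time $t$ under $\mathcal S$. Then $|X|\le m_i$, and
$$b_j>t-L\quad\text{for every }j\in X.\tag{2}$$
The algorithm does not know $X$. However, when quotas are large, its reserved jobs can stand in for $X$.

**Lemma 2.** *Let $Y\subseteq X$ consist of jobs released by time $u$, with $\mu_u(b_j)\ge m_i$ for all $j\in Y$. There is a set $Y'$ of jobs reserved at time $u$ that has as many jobs as $Y$ in each batch and satisfies $p(Y')\ge p(Y)$.*

*Proof.* If $Y$ has $y$ jobs in a batch, take the $y$ longest jobs of that batch released by time $u$. They are reserved because $y\le m_i$. ∎

### 4.1 The Age of the Oldest Batch

By (2) and Definition 1, for every time $u$,
$$a(u)\le t-iL\quad\Longrightarrow\quad\mu_u(b_j)\ge m_i\ \text{ for all }j\in X.\tag{3}$$

If no job is active at time $t$, then $a(t)>t-g\ge t-iL$. Otherwise, suppose that $a(t)\le t-iL$. By (3) and Lemmas 1 and 2, the reserved jobs have remaining work at least $p(X)\ge q(t)$. But batch $a(t)$ also contains an active job that is not reserved, so the total remaining work exceeds $q(t)$. This contradiction proves the first assertion of Theorem 3.

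Let $\tau$ be the first time at which $a(\tau)>t-iL$. We have just shown that $\tau\le t$.

### 4.2 Blocking Has No Effect between $\tau$ and $t$

**Lemma 3.** *If $\tau\le u\le t$, every job blocked at time $u$ is reserved at time $u$.*

*Proof.* Suppose that batch $b$ blocks job $j^*$ at time $u$, and put $d=b+kL$. Since $b\ge a(u)>t-kL$, we have $d>t$. By Lemma 1, batch $b$ is starving from time $u$ through time $t$. Hence $j^*$ is still active at time $t$, and $R_t(b)=d-t$.

Let $Y=\{j\in X:b_j>d-L\}$. Schedule $\mathcal S$ completes $X\setminus Y$ by time $d$. Thus
$$q(t)\le(d-t)+p(Y)=R_t(b)+p(Y).$$
Every $j\in Y$ has $b_j-a(t)\ge b_j-b>(k-1)L$. So its batch is later than $b$ and has quota at least $m_k\ge m_i$. By Lemma 2, the reserved jobs in batches later than $b$ have remaining work at least $p(Y)$.

These jobs and the jobs counted by $R_t(b)$ therefore account for all of $q(t)$. It follows that $j^*$ is reserved at time $t$, and by Lemma 1 also at time $u$. ∎

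### 4.3 Counting the Active Jobs

Between $\tau$ and $t$, the algorithm is thus SRPT on the jobs that are not reserved. The reserved set changes over time, and we must show that the resulting losses do not accumulate.

Let $X_u=\{j\in X:r_j\le u\}$ and $w(u)=\sum_{j\in X_u}q_{t,\mathcal S}(j)$. Let $n_u(b)$ be the number of jobs of batch $b$ released by time $u$.

**Lemma 4.** *For every $u$ with $\tau\le u\le t$, there is a set $B_u$ of jobs released by time $u$ such that*

- **P1:** *$B_u$ contains every job reserved at time $u$;*
- **P2:** $\sum_{j\in B_u}q_u(j)\ge w(u)$;
- **P3:** $|B_u|\le|X_u|+\sum_b\min\{\mu_\tau(b),n_u(b)\}$.

*Proof.* We use induction on $u$ and call the members of the current set *marked*.

For $u=\tau$, let $Y=X_{\tau-1}$. If $\tau\ge1$, then (3) and Lemma 2, applied at time $\tau-1$, give a set $Y'$ with $|Y'|=|Y|$ and $p(Y')\ge p(Y)$. Its jobs are released before time $\tau$ and are not executed before time $\tau$. If $\tau=0$, let $Y'=\varnothing$. Mark $Y'$, the jobs of $X$ released at time $\tau$, and all jobs reserved at time $\tau$. Then P1–P3 hold.

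To pass from $u<t$ to $u+1$, we first handle slot $[u]$ and then the releases at time $u+1$.

*Execution.* Nothing needs to change unless a marked job $j$ is executed. In that event there are two cases.

- Some active job $j'$ is unmarked. By P1 and Lemma 3, it is neither reserved nor blocked, so $q_u(j')\ge q_u(j)$. Move the mark from $j$ to $j'$. The marked work does not decrease. All reserved jobs stay marked, since $j$ is not reserved.
- Every active job is marked. After the slot, the marked work is $q(u)-1$. This is also the work that $\mathcal S$ has left at time $u+1$ on jobs released by time $u$. Since $u+1\le t$, it is at least $w(u)$.

*Releases.* Insert the new jobs one at a time. Call a job of batch $b$ *leading* if it is among the $\mu_{u+1}(b)$ longest jobs of that batch inserted so far, counting those released earlier. Initially all leading jobs are marked, because $\mu_{u+1}\le\mu_u$. Consider a new job $j$ of batch $b$.

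- If $j\in X$, mark it. The marked work grows by $p_j\ge q_{t,\mathcal S}(j)$, and the bound in P3 grows by at least one.
- Otherwise, if the batch had fewer than $\mu_{u+1}(b)\le\mu_\tau(b)$ jobs, mark $j$. The bound in P3 again grows by one.
- Otherwise, if $j$ becomes leading, it displaces a leading job $j'$ with $p_{j'}\le p_j$. Move the mark from $j'$ to $j$.
- In the remaining case, do nothing.

Each case preserves P2 and P3 and keeps all leading jobs marked. At the end, the leading jobs are exactly those reserved at time $u+1$, which gives P1. ∎

Since $w(t)=q(t)$, P2 forces $B_t$ to contain every job active at time $t$ under $\mathcal{RES}$. Every batch $b\le t$ has $b-a(\tau)<iL$, so $\mu_\tau(b)\in\{0,m_1,\dots,m_i\}$. Each positive value is taken by at most $\lceil L/g\rceil\le1/\varepsilon+2\le3/\varepsilon$ batches. By P3,
$$N_t(\mathcal{RES})\le m_i+\frac3\varepsilon(m_1+\dots+m_i)\le\frac{7m_i}{\varepsilon}.$$
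This completes the proof of Theorem 3. ∎

## 5 Proof of Theorem 4

### 5.1 The Instances

Let $V$ be a common multiple of $z_1,\dots,z_K$, and put $T=hV$ and $D=(h+2)V$. **Phase** $\ell$ is the interval $[(\ell-1)T,\ell T)$.

Instance $I_i$ contains a job $J$ of size $V$ released at time 0. In each phase $\ell=1,\dots,i$, it also contains $hz_\ell$ jobs of size $V/z_\ell$. One of them is released every $V/z_\ell$ time units, starting at the beginning of the phase. The number of jobs is at most $h(z_0+\dots+z_i)\le2hz_i$.

To obtain exactly $n$ jobs, choose $V\ge n$ and pad each instance with unit jobs, released one per slot from time $KT+V$ on. (For the parameters used in Theorem 1, we can take $V\le2n$. That lower bound therefore holds already for $P=2n$.)

### 5.2 An Upper Bound on $F(\mathcal{OPT}_D)$

The **tail** of phase $\ell$ consists of its last $z_\ell$ jobs, and the tail of phase 0 is $\{J\}$. Each tail has total size $V$. Schedule $I_i$ as follows.

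- For $1\le\ell<i$, execute the tail of phase $\ell-1$ during $[\ell T-V,\ell T)$, while the tail of phase $\ell$ arrives.
- Execute the tail of phase $i-1$ during $[iT,iT+V)$.
- Execute every other job on arrival.

The tail of phase $\ell-1$ is released no earlier than $(\ell-1)T-V$ and is completed by $\ell T+V$. Since $T+2V=D$, the schedule is $D$-bounded.

At most $2z_{i-1}$ jobs are postponed. The other jobs contribute at most $iT\le z_{i-1}D$, plus at most $D$ for padding. Hence, on $I_i$,
$$F(\mathcal{OPT}_D)\le4z_{i-1}D.\tag{4}$$

### 5.3 A Lower Bound for the Algorithm

Let $v_\ell$ be the work that the algorithm does on $J$ during phase $\ell$ of $I_K$. With probability at least $1/2$, it completes $J$ by time $\beta D\le KT$. Thus $\mathbb E[v_i]\ge V/(2K)$ for some $i$.

The instances $I_i$ and $I_K$ agree before time $iT$, so $v_i$ has the same distribution on both. The jobs of size $V/z_i$ released in phase $i$ have total size $T$. They receive at most $T-v_i$ units of work during that phase. At time $iT+x$, for $0\le x<v_i$, at least $(v_i-x)z_i/V$ of them are therefore active.

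Summing over $x$ and using Jensen's inequality, the expected total flow time on $I_i$ is at least
$$\frac{z_i}{2V}\,\mathbb E[v_i^2]\ge\frac{z_iV}{8K^2}.$$
Dividing by (4) proves Theorem 4. ∎

## 6 Proof of Theorem 5

Rounding release times to batches stretches the bound by a factor $1+\varepsilon$. To meet the bound $kD$ exactly, we round sizes instead and reserve the most recent jobs of each size class.

### 6.1 The Modified Algorithm

Set $g=1$, so that $b_j=r_j$ and $L=D$, and keep Definition 2. Let $m_i=\alpha^i$ for $i\ge1$. Put
$$\eta=\begin{cases}0&\text{if }k=1,\\ \lfloor D/n^2\rfloor&\text{if }k\ge2,\end{cases}\qquad L'=D-\eta,\qquad\mu_t(b)=m_{\lceil(b-a(t))/L'\rceil}.$$

A job is **tiny** if $p_j\le\eta/n$. Tiny jobs form class $-1$ and have total size at most $\eta$. Every other job has **class** $\lfloor\log_2p_j\rfloor$. At most $\Lambda$ non-negative classes are non-empty. For $k\ge2$, this is because a non-tiny job satisfies $np_j\ge\eta+1>D/n^2$ and $p_j\le D$.

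A released non-tiny job $j$ is now **reserved** at time $t$ if fewer than $2\mu_t(r_j)$ jobs of its class with a larger index have been released. Tiny jobs are never reserved.

> **Algorithm $RES'$.** Among the active jobs that are neither reserved nor blocked, choose the lowest class. Within a non-negative class, execute the job of smallest index. Among tiny jobs, follow SRPT.

Lemma 1 holds with the same proof. If a non-tiny job is neither reserved nor blocked, the same is true of every active job of its class with a smaller index. Hence each non-negative class has at most one partially executed active job.

Lemma 2 is replaced by the following statement.

**Lemma 5.** *Suppose that $\mu_u(b)\ge m_i$ for all $b>x$. Let $Y$ be a set of at most $m_i$ jobs of a class $c\ge0$, all released in $(x,u]$. Then the jobs of class $c$ that are released after $x$ and reserved at time $u$ have total size at least $p(Y)$.*

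*Proof.* Either all jobs of class $c$ released in $(x,u]$ are reserved, or at least $2m_i$ of them are. In the second case their total size is at least $2m_i2^c\ge p(Y)$. ∎

### 6.2 The Queue at Regular Times

Let $\mathcal S=\mathcal{OPT}_D$. Call time $t$ **exceptional** if at least one of the following holds:

- some job active at time $t$ under $\mathcal S$ has $r_j\le t-L'$;
- some batch $b$ is starving at time $t$ and $b+kD-t\le\eta$.

All other times are **regular**.

A starving batch is the release time of some job, since otherwise the latest release time before it would have negative slack. So each job accounts for at most $\eta$ exceptional times of each kind. There are therefore at most $2n\eta$ exceptional times.

**Lemma 6.** *Let $t$ be regular, with $N_t(\mathcal S)\le m_i$ and $1\le i\le k$. Under $RES'$, every job blocked at time $t$ is reserved, and each class $c\ge0$ has at most $11m_i$ active jobs at time $t$.*

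*Proof.* Let $X$ be the set of jobs active at time $t$ under $\mathcal S$. All of them are released after $t-L'$.

*Blocked jobs.* Suppose that $b$ is starving at time $t$. Put $d=b+kD$ and $x=b+(k-1)L'$. Then $R_t(b)=d-t>\eta$. Schedule $\mathcal S$ completes all jobs released by time $x$ no later than $x+D=d-(k-1)\eta$. Its remaining work on these jobs and on the tiny jobs is thus at most
$$\max\{d-t-(k-1)\eta,\,0\}+\eta\le d-t=R_t(b).$$
Here we use that $\eta=0$ when $k=1$.

Since $a(t)\le b$, all batches after $x$ have quota at least $m_k$. By Lemma 5, applied to each class, the reserved jobs released after $x\ge b$ have total size at least that of the other jobs of $X$. As in Lemma 3, these reserved jobs and the jobs counted by $R_t(b)$ account for all of $q(t)$. This proves the first claim.

Call a time $u\le t$ **early** if $a(u)\le t-iL'$, and **late** otherwise. A batch $b$ that is starving at a late time has $b+kD>t$, so it remains starving through time $t$. Hence a job blocked at a late time $u$ is still blocked at time $t$. By the first claim and Lemma 1, it is reserved at time $u$.

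*Counting a class.* Fix a non-empty class $c\ge0$. Let $W$ and $W^*$ be the remaining work at time $t$ in classes at most $c$, under $RES'$ and $\mathcal S$ respectively. Then $W^*\le2m_i2^c$. We claim that
$$W\le W^*+8m_i2^c.\tag{5}$$
Let $[u]$, with $u<t$, be the last slot in which $RES'$ does not execute a job of class at most $c$. If there is none, then $W\le W^*$.

*Case 1: $u$ is late.* Every job of class at most $c$ that is active at time $u$ is reserved or blocked, and hence reserved. At that time, the quotas of released jobs are at most $m_i$, so each class has at most $2m_i$ reserved jobs. Their total size in classes at most $c$ is at most
$$2m_i\sum_{c'=0}^{c}2^{c'+1}\le8m_i2^c.$$
From time $u+1$ to time $t$, the algorithm works continuously on classes at most $c$. Schedule $\mathcal S$ receives the same new jobs and cannot do more work on them. This gives (5).

*Case 2: $u$ is early.* Then $\mu_u(b)\ge m_i$ for all $b>t-L'$. By Lemma 5, the jobs of classes above $c$ reserved at time $u$ have total size at least that of the jobs of $X$ in those classes released by time $u$. Before time $t$, the algorithm executes neither these reserved jobs nor any job of a class above $c$ released after $u$. Therefore $q(t)-W\ge q(t)-W^*$, which gives (5).

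Thus $W\le10m_i2^c$. All but at most one of the active jobs of class $c$ have remaining work at least $2^c$. Their number is at most $10m_i+1\le11m_i$. ∎

### 6.3 Summing over Time

Let $\rho=\max\{11\Lambda\alpha,n/\alpha^k\}$, and consider a regular time $t$.

If $N_t(\mathcal S)>\alpha^k$, the algorithm has at most $n\le\rho N_t(\mathcal S)$ active jobs. Otherwise, Lemma 6 and the argument for (1) bound the number of active non-tiny jobs by $\rho N_t(\mathcal S)$. In this second case no tiny job is blocked, so a tiny job is executed whenever one is active. This happens in at most $\eta$ slots.

Those slots and the exceptional times each add at most $n$ to the total flow time. Consequently,
$$F(\mathcal{RES}')\le\rho F(\mathcal S)+n(\eta+2n\eta)\le\rho F(\mathcal S)+3D.$$
If $\sum_jp_j\ge D/2$, then $F(\mathcal S)\ge D/2$, and the ratio is at most $\rho+6$.

If $\sum_jp_j<D/2$, then every flow time in a work-conserving schedule is below $D/2\le L'$. By Lemma 1, a starving batch would produce a flow time of at least $kD$. So no batch starves, and every time is regular. The non-tiny jobs then contribute at most $\rho F(\mathcal S)$. The tiny jobs are scheduled by SRPT as if they were alone, so they contribute at most $F(\mathcal S)$ by the optimality of SRPT for total flow time [12].

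In both cases, Lemma 1 shows that the schedule is $kD$-bounded. This proves Theorem 5. ∎

## 7 Concluding Remark

A hard starvation bound has a polynomial online cost. When $n$ is known, the exponent improves exactly when the allowed flow time reaches another multiple of $D$. The algorithms that attain these exponents act before a job starves, by reserving recent long jobs in numbers that grow with the age of the oldest job.

Three gaps remain. We do not know whether the factor $\log n$ is needed at integers $\beta\ge2$, or whether the dependence on $P$ is needed at $\beta=1$. For a constant competitive ratio, our bounds place the least possible $\beta$ between $\Omega(\log n/\log\log n)$ and $O(\log n)$.

## References

1. Aslam, J., Rasala, A., Stein, C., Young, N.: Improved bicriteria existence theorems for scheduling. SODA (1999). arXiv:cs/0205008
2. Bansal, N., Pruhs, K.: Server scheduling to balance priorities, fairness, and average quality of service. SIAM J. Comput. 39(7) (2010)
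3. Bender, M.A., Chakrabarti, S., Muthukrishnan, S.: Flow and stretch metrics for scheduling continuous job streams. SODA (1998)
4. Chekuri, C., Moseley, B.: Online scheduling to minimize the maximum delay factor. SODA (2009). arXiv:0807.1891
5. Du, J., Leung, J.Y.-T.: Minimizing mean flow time with release time and deadline constraints. J. Algorithms 14, 45–68 (1993)
6. Geng, Y., Sun, E., Yang, Z., Zhang, Y.: Online flow time minimization: tight bounds for non-preemptive algorithms. arXiv:2511.03485
7. Grosof, I., Yang, K., Scully, Z., Harchol-Balter, M.: Nudge: stochastically improving upon FCFS. Proc. ACM Meas. Anal. Comput. Syst. 5(2) (2021)
8. Kuo, T.-W.: Minimizing $\ell_2$ norm of flow time by starvation mitigation. arXiv:2112.14403
9. Lehoczky, J.P., Ramos-Thuel, S.: An optimal algorithm for scheduling soft-aperiodic tasks in fixed-priority preemptive systems. RTSS (1992)
10. Leonardi, S., Raz, D.: Approximating total flow time on parallel machines. STOC (1997)
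11. Pa, S., Rajaraman, R., Stalfa, D.: Improved bounds for scheduling flows under endpoint capacity constraints. arXiv:2111.08148
12. Schrage, L.: A proof of the optimality of the shortest remaining processing time discipline. Oper. Res. 16(3) (1968)
13. Stein, C., Wein, J.: On the existence of schedules that are near-optimal for both makespan and total weighted completion time. Oper. Res. Lett. 21 (1997)
14. Wan, L., Yuan, J., Geng, Z.: A note on the preemptive scheduling to minimize total completion time with release time and deadline constraints. J. Sched. (2015). doi:10.1007/s10951-014-0368-y
15. Yu, G., Scully, Z.: Strongly tail-optimal scheduling in the light-tailed M/G/1. Proc. ACM Meas. Anal. Comput. Syst. 8(2) (2024). arXiv:2404.08826
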